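# The variance profile forced by bias correction of asymmetric kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

After the multiplicative correction of Jones et al. (1995), the beta kernel density estimator with smoothing parameter $\beta$ has bias $O(\beta^2)$ throughout $[0,1]$, but its variance contains the unbounded factor $\{x(1-x)\}^{-1/2}$. We ask how much of this factor another nonnegative kernel can remove. The kernel may depend arbitrarily on $x$ and $\beta$, subject to the usual bound $O(1/\beta)$. The densities are bounded away from zero and have smoothness $s\ge4$, $\beta\propto n^{-\iota}$ with $0<\iota<1/3$, and the bias and variance bounds must hold uniformly in $x$.

If the kernel at $x=0$ has second moment $O(\beta^2)$, the order of the factor cannot be improved. Without that condition, and apart from an unavoidable boundary term, the factor can be replaced by $1/w(x(1-x))$, for a regular function $w$, if and only if $\int_0^1\{w^s(x)/x\}^{2/(s-2)}dx/x<\infty$. For $s=4$ the critical exponent is $1/4$, and it is not attained. For the additive correction of Schucany and Sommers (1977) it is $1/6$, and it is attained. An uncorrected estimator with bias $O(\beta)$ needs no such factor.

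*Keywords*: multiplicative bias correction; asymmetric kernel; variance inflation; boundary problem; maximum principle.

## 1. Introduction

Let $X_1,\ldots,X_n$ be a random sample from a density $f$ on $\mathcal S=[0,1]$. An asymmetric kernel density estimator (KDE) has the form

$$\widetilde f_\beta(x)=\frac1n\sum_{i=1}^nK(X_i;x,\beta),\quad x\in\mathcal S,\tag{1}$$

where each $K(\cdot;x,\beta)$ is a probability density on $\mathcal S$. The best known example is the beta KDE of Chen (1999). Its bias is $O(\beta)$ up to the endpoints. Its variance is of order $n^{-1}\{\beta\psi_\beta(x)\}^{-1/2}$, where

$$\psi(x)=x(1-x),\qquad\psi_\beta(x)=\psi(x)+\beta .$$

### 1.1. Two bias reductions

The multiplicative correction of Jones et al. (1995) (JLN-type) and the additive correction of Schucany and Sommers (1977) (SS-type) are

$$\widetilde f_{\beta,JLN}(x)=\{\widetilde f_\beta(x)+\epsilon\}\frac1n\sum_{i=1}^n\frac{K(X_i;x,\beta)}{\widetilde f_\beta(X_i)+\epsilon},\qquad
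\widetilde f_{\beta,SS_a}(x)=\frac{\widetilde f_\beta(x)-a\widetilde f_{\beta/a}(x)}{1-a},\tag{2}$$

where $\epsilon\searrow0$ and $a\in(0,1)$. They were applied to the beta KDE by Hirukawa (2010) and Igarashi (2016), respectively, and both reduce the bias to $O(\beta^2)$. For corrections of higher order, see Igarashi and Kakizawa (2020).

Igarashi and Kakizawa (2018) proved, for the beta kernel and several kernels on the half-line, that the JLN-type correction multiplies the interior variance by $4-4\sqrt{2/3}+1/\sqrt2\approx1.441$. The same constant occurs for the $\mathrm{SS}_{1/2}$-type. They also found that the JLN-type correction fails near the boundary for certain two-regime kernels, whose parametrization is altered there. See Igarashi and Kakizawa (2015) for the corresponding failure of other corrections.

### 1.2. The boundary factor in the variance

A constant inflation factor compares two estimators that use the same kernel. The two-regime example suggests a second cost, since only some kernels can be corrected at all. We therefore ask: *how small can the variance be among all nonnegative kernels for which the correction works?* More precisely, for which functions $w$ is a uniform $O(\beta^2)$ bias compatible with

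$$V[\widehat f(x)]\le\frac Cn\Big\{\frac1{\psi_\beta(x)}+\frac1{\beta^{1/2}w(\psi_\beta(x))}\Big\},\quad x\in\mathcal S\,?\tag{3}$$

We call $w$ the variance profile. At a fixed interior point the first term is negligible. The beta kernel has $w(x)=x^{1/2}$, and the ideal profile is $w\equiv1$.

Earlier work concerns given kernels. Zhang and Karunamuni (2010) examined the boundary behavior of the beta KDE. Bertin and Klutchnikoff (2011) showed that its variance prevents minimaxity under $L^p$ loss for $p\ge4$, and Ouimet (2026) obtained a parallel result for the gamma kernel. In approximation theory, linear combinations and Boolean sums of specific positive operators are treated by Ditzian and Totik (1987) and Gonska and Zhou (1994); see Jiao and Han (2020) for their use in bias correction. Ethier (1978) gave sufficient conditions for a degenerate diffusion on an interval to preserve smoothness, which is a continuous-time relative of our requirement. We know of no earlier necessary condition on the profile.

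General bias–variance inequalities (Derumigny and Schmidt-Hieber (2023)) cannot supply such a condition, because signed boundary kernels have no unbounded factor. The obstruction studied here comes from applying (2) to a nonnegative kernel.

### 1.3. Overview of the paper

We answer the question for both corrections under Assumptions A1–A4 below. For densities of smoothness $s\ge4$ and profiles $w(x)=x^\gamma$, $0\le\gamma\le1/2$, the answer is as follows.

| Estimator | Uniform bias | Some kernel satisfies (3) if and only if |
|---|---|---|
| uncorrected | $O(\beta)$ | $\gamma\ge0$ |
| SS-type | $O(\beta^2)$ | $\gamma\ge1/(2s-2)$ |
| JLN-type | $O(\beta^2)$ | $\gamma>1/s$ |
| JLN-type, with $\int t^2K(t;0,\beta)dt=O(\beta^2)$ | $O(\beta^2)$ | $\gamma=1/2$ |

Thus, relative to the best uncorrected kernel, the variance inflation is unbounded. The last row is an optimality property of the beta kernel.

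Section 2 states the results for the JLN-type, and Section 3 the result for the SS-type. Section 4 constructs the kernels that attain the bounds. The proofs are in the Appendix.

**Notation.** Positive constants $c,C$ may change from line to line. They, and all $O(\cdot)$ terms, are uniform in $n$, $\beta$, $x$ and $f$. Statements are made for sufficiently small $\beta$. We write $\|\cdot\|$ for the supremum norm, and

$$Tu(x)=\int_{\mathcal S}K(t;x,\beta)u(t)dt,\qquad D=T-I,\qquad\mu_j(x)=\int_{\mathcal S}(t-x)^jK(t;x,\beta)dt .$$

Under $P_x$ and $E_x$, $(Y_k)$ is the Markov chain with transition operator $T$ and $Y_0=x$.

## 2. JLN-type bias correction

### 2.1. Assumptions

Fix $s\ge4$, let $m=\lfloor s\rfloor$, and define, for $u\in C^m(\mathcal S)$,

$$\|u\|_{(s)}=\sum_{k=0}^m\|u^{(k)}\|+\sup_{x\ne y}\frac{|u^{(m)}(x)-u^{(m)}(y)|}{|x-y|^{s-m}} .$$

**A1.** $K(\cdot;x,\beta)$ is a probability density on $\mathcal S$, $K(t;x,\beta)$ is Borel in $(t,x)$, and $K\le C_K\beta^{-1}$.

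**A2.** $f$ ranges over the class $\mathcal F$ of densities with $f\ge c_0$ and $\|f\|_{(s)}\le L$, where $0<c_0<1<L$.

**A3.** $\beta\propto n^{-\iota_1}$ and $\epsilon\propto\beta^{\iota_2}$, where $0<\iota_1<1/3$ and $\iota_2\ge2$.

**A4.** $w:(0,1]\to(0,1]$ is nondecreasing, $w(1)=1$, $w(x)/\sqrt x$ is nonincreasing, and $w(2x)/w(x)$ has a limit as $x\to0$.

Assumption A1 imposes no parametric form, scaling relation or continuity. Assumption A3 includes the usual choice $\beta\propto n^{-2/9}$. Put

$$H_w(x)=\min\{\psi_\beta(x),\ \beta^{1/2}w(\psi_\beta(x))\},$$

so that (3) reads $V[\widehat f(x)]\le C/\{nH_w(x)\}$.

We call $K$ *JLN-correctable* if $Bias[\widetilde f_{\beta,JLN}(x)]=O(\beta^2)$ uniformly in $x\in\mathcal S$ and $f\in\mathcal F$. Such a kernel *attains* $w$ if, in addition, $\widetilde f_{\beta,JLN}$ satisfies (3) uniformly in $f\in\mathcal F$.

### 2.2. Main results

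**Proposition 1** *Suppose that Assumptions* A1–A3 *hold and that $K$ is JLN-correctable.*

(i) *For all $x\in\mathcal S$ and $f\in\mathcal F$,*

$$V[\widetilde f_{\beta,JLN}(x)]\ge cn^{-1}\{\psi_\beta^{-1}(x)+\beta^{-1/2}\}.$$

(ii) *Suppose also that $\mu_2(0)=O(\beta^2)$. Then, for every $x\in[\beta,c]$, there is a point $y\in[x,Cx]$ such that*

$$V[\widetilde f_{\beta,JLN}(y)]\ge cn^{-1}(\beta y)^{-1/2}\quad\text{for all }f\in\mathcal F .$$

*A profile satisfying Assumption* A4 *is attained by some kernel of this kind if and only if $w(x)=O(x^{1/2})$.*

Part (i) shows that the first term of (3) cannot be dropped. The condition in part (ii) involves the kernel at the single location $x=0$. It holds for the beta kernel, and its half-line version follows from Assumption A1 of Igarashi and Kakizawa (2018). Under this condition, no modification of the kernel at other locations improves the profile.

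Kernels with heavier tails can do better, and the next result says exactly how much.

**Proposition 2** *Suppose that Assumptions* A2–A4 *hold. There exists a JLN-correctable kernel that satisfies Assumption* A1 *and attains $w$ if and only if*

$$\int_0^1\Big\{\frac{w^s(x)}x\Big\}^{2/(s-2)}\frac{dx}x<\infty .\tag{4}$$

**Remark 1** For $s=4$, condition (4) is $\int_0^1w^4(x)x^{-2}dx<\infty$. For example, the profile $x^{1/4}\{1+\frac12\log(1/x)\}^{-\kappa}$, $0\le\kappa\le1/2$, can be attained exactly when $\kappa>1/4$. At $x=\beta^{2/3}$ the resulting variance is $O(n^{-1}\beta^{-2/3}\log^\kappa(1/\beta))$, whereas the profile of the beta kernel gives $n^{-1}\beta^{-5/6}$.

## 3. SS-type bias correction

Fix $a\in(0,1)$. The bias of $\widetilde f_{\beta,SS_a}$ does not depend on $n$. We call $K$ *SS-correctable* if this bias is at most $C\beta^2$ in absolute value for all sufficiently small $\beta>0$, all $x\in\mathcal S$ and all $f\in\mathcal F$.

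**Proposition 3** *Suppose that Assumptions* A2–A4 *hold. There exists an SS-correctable kernel, satisfying Assumption* A1, *for which $\widetilde f_{\beta,SS_a}$ satisfies* (3) *uniformly in $f\in\mathcal F$, if and only if $w(x)=O(x^{1/(2s-2)})$.*

The JLN-type and $\mathrm{SS}_{1/2}$-type corrections share their inflation constant for the beta kernel, but their best profiles have different orders. The SS-type requires the uncorrected bias to depend regularly on $\beta$, while the JLN-type requires it to depend regularly on $x$.

## 4. Special cases and discussion

### 4.1. Kernels attaining the bounds

**Example 1 (no correction)** Let $K(\cdot;x,\beta)$ be uniform on $[\bar x-h,\bar x+h]$, where $\bar x=\beta+(1-2\beta)x$ and $h=\min(\beta^{1/2},\bar x,1-\bar x)$. This is the familiar device of shrinking the bandwidth near the boundary (e.g., Dai and Sperlich (2010)). The estimator (1) has bias $O(\beta)$ and variance at most $L/(2nh)$. Hence (3) holds with $w\equiv1$.

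**Example 2 (beta kernel)** Let $K(t;x,\beta)\propto t^{x/\beta}(1-t)^{(1-x)/\beta}$. We use the following uniform estimates (Igarashi (2016); Igarashi and Kakizawa (2018, Section 5)):

$$\mu_1=\beta(1-2x)+O(\beta^2),\quad\mu_2=\beta\psi+O(\beta^2),\quad\mu_3,\mu_4=O(\beta^2),\quad K(t;x,\beta)\le\frac C{\sqrt{\beta\psi_\beta(x)}}.\tag{5}$$

For the remaining examples, define

$$B_zu(x)=\int_0^1u(x+z(v-x))dv,\quad 0<z\le1 .$$

Since $(B_zu)^{(k)}=(1-z)^kB_z(u^{(k)})$, we have

$$\|B_zu\|_{(s)}\le\|u\|_{(s)},\qquad\|(B_zu-u)^{(k)}\|\le Cz\|u\|_{(s)},\quad k=0,1,2.\tag{6}$$

In each example we specify the law of a variable $Y'\in\mathcal S$ through $T_0u(x)=E[u(Y')]$. We then take $K(\cdot;x,\beta)$ to be the density of $(1-\beta)Y'+\beta U$, where $U$ is uniform on $\mathcal S$ and independent of $Y'$. Thus $T=T_0B_\beta$ and $K\le1/\beta$. If $Y'$ has a density bounded by $M$, then also $K\le2M$.

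**Example 3 (JLN-type)** Let $\alpha=w^2$ and

$$x_j=2^{-j},\qquad\alpha_j=\alpha(x_j),\qquad z_j=(x_j/\alpha_j)^{2/(s-2)},\qquad\pi_j=\alpha_j/z_j .\tag{7}$$

By Assumption A4, $z_j$ is nonincreasing in $j$ and $x_j\le x_j/\alpha_j\le z_j\le1$. Condition (4) is equivalent to $\sum_j\pi_j<\infty$, which we assume in this example.

Choose a smooth $\varphi\ge0$, supported on $[1/2,2]$, with $\sum_{j\in\mathbb Z}\varphi(2^jt)=1$ for $t>0$. For a small constant $\theta\le1/16$, put

$$\varphi_j(x)=\varphi(2^j\psi(x)),\qquad h_j^2=\theta\min(x_j^2,\beta\alpha_j),\qquad h^2(x)=\sum_{j\ge1}h_j^2\varphi_j(x).$$

Then $h\le\psi/2$ and $h^2\asymp\min\{\psi^2,\beta\alpha(\psi)\}$. Let $M_hu(x)$ be the average of $u$ over $[x-h(x),x+h(x)]$, with $M_hu(x)=u(x)$ at the endpoints.

With $L_i$ the orthonormal Legendre polynomials on $\mathcal S$, define

$$\omega(v;x)=\sum_{i\le m}L_i(v)L_i''(x),\qquad\Omega_zu(x)=z^{-2}\int_0^1\omega(v;x)u(x+z(v-x))dv .$$

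Then $\Omega_zu=u''$ for polynomials $u$ of degree at most $m$. Finally, let $q_j=\|\omega\|h_j^2/z_j^2$, $p=1-\sum_{j\ge1}q_j$, and

$$T_0u=pM_hu+\sum_{j\ge1}\Big(q_jB_{z_j}u-\frac p6h_j^2\varphi_j\Omega_{z_j}u\Big).\tag{8}$$

Since $x_j/z_j\le\alpha_j\le1$,

$$\sum_jq_j\le\sum_j\frac{q_j}{z_j}\le C\theta\sum_j\pi_j,\qquad\sum_jq_jz_j\le C\beta\sum_j\pi_j .\tag{9}$$

Choose $\theta$ so that $p\ge1/2$. The $j$th summand of (8) integrates $u(x+z_j(v-x))$ against a weight with values in $[0,2q_j]$ and integral $q_j$. Hence (8) defines a probability measure. We call its two parts the center and the tail. By (9), the tail has a bounded density.

**Example 4 (SS-type)** We define the kernel for $x\le1/2$, and use reflection for $x>1/2$. For a small constant $\theta$, let

$$\ell=x^{1/(s-1)},\qquad z=\max(\ell,2\beta),\qquad q=\beta/z\le1/2,\qquad\sigma^2=\theta\beta\ell/(1-q).$$

Note that $x\le2\ell/3$. If $x\le2\beta$, let $\nu$ be the point mass at $x$. If $x>2\beta$, so that $z=\ell$, put

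$$h=\min(x,\sqrt3\sigma)/2,\qquad d=\sigma^2/h-h/3\ \ge h,$$

and let $\nu$ be the law of $x+Z_1+Z_2$. Here $Z_1$ is uniform on $[-h,h]$, and $Z_2$ is an independent centered variable with values $-h$ and $d$. This law has mean $x$ and variance $\sigma^2$. Either $d=h\le\sigma$ and it is symmetric, or $d\le2\sigma^2/x$. Since $\sigma^2\le\theta x\ell$, it is supported on $[0,\ell]$ when $\theta$ is small. Its third and fourth central moments are $O(\sigma^4/x)$ and $O(\ell\sigma^4/x)$.

Define the functional

$$\Phi(u)=(1-q)\Big\{\int u\,d\nu-u(x)\Big\}-\frac{\theta\beta\ell}2u''(x).$$

Taylor's formula gives, with norms taken over $[0,z]$,

$$|\Phi(u)|\le\theta\beta\ell\|u''\|,\qquad\text{and}\qquad|\Phi(u)|\le\frac{C\beta^2\ell^2}x\big(\|u'''\|+\ell\|u^{(4)}\|\big)\ \text{ if }x>2\beta .\tag{10}$$

Let $\Pi$ be the orthogonal projection of $L^2[0,z]$ onto the polynomials of degree at most $m$. By (10) and scaling, $|\Phi(\Pi u)|\le C\theta(q/z)\int_0^z|u|$. Since $\Phi(1)=0$, for small $\theta$ the formula

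$$T_0u(x)=(1-q)\int u\,d\nu+\frac qz\int_0^zu(t)dt-\Phi(\Pi u)\tag{11}$$

defines a probability measure. Its last two terms together have a density between $0$ and $2q/z$.

### 4.2. Discussion

Condition (4) has a simple informal explanation. A center with variance $\beta\alpha(x)$ contributes $\beta\alpha f''/2$ to the uncorrected bias. The JLN-type correction essentially applies $D$ to this function, which produces a term of size $\beta^2\alpha^2/x^2$. With light tails this forces $\alpha=O(x)$. A tail at distance $z$ can cancel the offending term up to a factor $z^{s-2}$, which leads to $z_j$ in (7). For the kernel to stay nonnegative, that tail needs mass $\beta\alpha/z^2$, and so it moves the mean by $\beta\alpha/z$. Condition (4) says that these displacements, summed over dyadic scales, remain $O(\beta)$.

Our results concern orders of magnitude. With $\beta\propto n^{-2/9}$, the corrected estimators from Examples 2–4 all have mean integrated squared error $O(n^{-8/9})$. We make no claim about the finite sample merits of Examples 3 and 4.

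**Remark 2 (two-regime kernels)** On $[0,\infty)$, let $K(t;x,\beta)=p_K(t/\beta;x/\beta)/\beta$ and $\mathcal M(y)=\int(u-y)p_K(u;y)du$. Igarashi and Kakizawa (2018, Proposition 4 and footnote 9) reduced the removal of the $O(\beta)$ boundary bias to the equation

$$\mathcal M(\kappa)=\int_0^\infty\mathcal M(y)p_K(y;\kappa)dy,\quad\kappa\ge0 .$$

They checked numerically that it fails for certain two-regime kernels. The Markov chain gives a general proof. Suppose that $p_K$ is bounded, that its second moment is locally bounded in $y$, and that $\mathcal M$ is bounded and has a limit $\zeta$ at infinity. Then the equation forces $\mathcal M\equiv\zeta$.

Indeed, for the chain with transition density $p_K$, the equation gives $0\le E_y[Y_k]=y+k\mathcal M(y)$ for all $k$. Hence $\mathcal M\ge0$. As $p_K$ is bounded, it follows that $E_y[(Y_1-y)^+]\ge c$. By the Paley–Zygmund inequality, a step of at least $c/2$ to the right has probability bounded below on each compact set. So the chain leaves every compact set, and $\limsup Y_k=\infty$ almost surely. The bounded martingale $\mathcal M(Y_k)$ therefore converges to $\zeta$, and taking expectations gives the claim.

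## Appendix

Write $K_x=K(\cdot;x,\beta)$, $N(x)=(\int K_x^2)^{1/2}\ge1$, and $Jf=Tf\cdot T(f/Tf)$. Note that $c_0\le Tf\le L$ and

$$Jf-f=-Tf\cdot D(Df/Tf).\tag{A.1}$$

Let $\tau_0=\min(1-c_0,L-1)$. Then $1\pm\tau_0u\in\mathcal F$ whenever $\int u=0$ and $\|u\|_{(s)}\le1$. So a bound over $\mathcal F$, for a linear operator that annihilates constants, extends to all $u$ with a factor $C\|u\|_{(s)}$. We refer to this step as linearity.

**Lemma A.1** *Under Assumptions* A1–A3, *let $g=Tf+\epsilon$ and*

$$\Xi_x(y)=K_x(y)\Big\{T(f/g)(x)+\frac{g(x)}{g(y)}\Big\}-g(x)\int_{\mathcal S}K_x(t)K_t(y)\frac{f(t)}{g^2(t)}dt .$$

*Then*

$$E[\widetilde f_{\beta,JLN}(x)]=Jf(x)+O(\beta^2),\qquad\{nV[\widetilde f_{\beta,JLN}(x)]\}^{1/2}=\{V[\Xi_x(X_1)]\}^{1/2}+o(1).$$

*In particular, $nV[\widetilde f_{\beta,JLN}(x)]\le C\{N(x)+TN(x)\}^2$.*

This is the linearization of Jones et al. (1995) and Igarashi and Kakizawa (2018), in a form valid for arbitrary kernels.

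**Proof** Let $P_n$ be the empirical measure, $P$ the law of $X_1$, $\Delta=\widetilde f_\beta-Tf$, and $\delta^2=\log n/(n\beta)$. Consider the event that $|\Delta(x)|$, $\max_i|\Delta(X_i)|$ and $|(P_n-P)(K_x/g)|$ are all at most $M\delta$. The summands of these averages, and their variances, are $O(1/\beta)$. Apply Bernstein's inequality, conditionally on $X_i$ in the case of $\Delta(X_i)$. For large $M$, the complementary event has probability smaller than any prescribed power of $1/n$. All variables below are bounded by a fixed power of $n$, so that event can be neglected.

On the good event $P_nK_x\le C$, and expanding $1/(g+\Delta)$ gives

$$\widetilde f_{\beta,JLN}(x)=g(x)P_n(K_x/g)+\Delta(x)T(f/g)(x)-g(x)P_n(K_x\Delta/g^2)+O(\delta^2).$$

Let $\bar k$ be the doubly centered version of $k(t,y)=K_x(t)K_t(y)/g^2(t)$. Then

$$(P_n-P)(K_x\Delta/g^2)=n^{-2}\sum_{i,j}\bar k(X_i,X_j).$$

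The off-diagonal part has second moment at most $2n^{-2}E[k^2(X_1,X_2)]\le C(n\beta)^{-2}$. Since $|\bar k(t,t)|\le C\{K_x(t)+1\}/\beta$, the diagonal part is $O(1/(n\beta))$ on the good event. Hence

$$\widetilde f_{\beta,JLN}(x)=g(x)T(f/g)(x)+(P_n-P)\Xi_x+r,\qquad E[r^2]\le C\delta^4 .$$

The first term is $Jf(x)+O(\epsilon)$. By Assumption A3, $\delta^2=o(\beta^2)$ and $\delta^2=o(n^{-1/2})$. This proves both expansions, and the last assertion follows from Minkowski's inequality. □

**Lemma A.2** *If $K$ is JLN-correctable, then*

$$\|Du\|\le C\beta\|u\|_{(s)},\qquad\|D^2u\|\le C\beta^2\|u\|_{(s)}.\tag{A.2}$$

*In particular, $|\mu_1|+\mu_2\le C\beta$.*

The first bound is a nonlinear variant of the inequality $\|Du\|^2\le4\|u\|\|D^2u\|$ of Kallman and Rota (1970), and its proof adapts their idea.

**Proof** Let $q=Df/Tf$ and $M=\|q\|$. By Lemma A.1 and (A.1), $\|Dq\|\le C\beta^2$. Choose a sign $\varsigma$ and a point $x$ with $\varsigma q(x)\ge M-\beta$. Then

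$$T^i(M-\varsigma q)(x)\le\beta+Ci\beta^2,\qquad\varsigma Df\ge c_0M-L(M-\varsigma q).$$

It follows that

$$L\ge\varsigma(T^kf-f)(x)=\sum_{i<k}T^i(\varsigma Df)(x)\ge k\{c_0M-L(\beta+Ck\beta^2)\}.$$

Taking $k=\lceil1/\beta\rceil$ gives $M\le C\beta$. Linearity yields the first bound in (A.2). The choices $u(t)=t$ and $u(t)=t^2$ yield the bounds on $\mu_1$ and $\mu_2$.

Now $Df/Tf=Df/f+O(\beta^2)$, so $D(Df/f)=O(\beta^2)$. Take $f=1+\tau u$ with $\int u=0$, $\|u\|_{(s)}\le1$ and $\tau=\pm\tau_0$. We have

$$\frac{f(x)}{f(t)}=1-\frac{\tau\{u(t)-u(x)\}}{f(x)}+O((t-x)^2),$$

and $\|Du\|\mu_2=O(\beta^2)$. Therefore

$$D^2u(x)-\frac\tau{f(x)}E_x\big[Du(Y_1)\{u(Y_1)-u(x)\}\big]=O(\beta^2).$$

The coefficient $\tau/f(x)$ has opposite signs for the two values of $\tau$. A convex combination of the two relations gives $D^2u(x)=O(\beta^2)$. □

Let $W(x)$ be the smallest $r$ such that $P_x(|Y_1-x|\le r)\ge3/4$.

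**Lemma A.3** *If $K$ is JLN-correctable, then $V[\widetilde f_{\beta,JLN}(x)]\ge c/\{nW(x)\}$ for all $x\in\mathcal S$ and $f\in\mathcal F$.*

**Proof** By Lemma A.2, $g=f+O(\beta)$ and $E_x|Y_1-x|=O(\beta^{1/2})$. Hence $\Xi_x$ is within $O(\beta^{1/2})$, in $L^1$, of $2K_x-K_x^{(2)}$, where $K_x^{(2)}$ is the density of $Y_2$. Its integral over $\{|y-x|\le W(x)\}$ is therefore at least $3/2-1-o(1)\ge1/3$. By the Cauchy–Schwarz inequality, $E[\Xi_x^2(X_1)]\ge c_0/\{18W(x)\}$. Also $|E[\Xi_x(X_1)]|\le C$ and $W\le2\mu_2^{1/2}\to0$. Now apply Lemma A.1. □

**Lemma A.4** *Suppose that Assumptions* A1–A3 *hold, and that*

(a) *for each $f\in\mathcal F$, $Df=Q+O(\beta^2)$, where $\|Q\|$ and the Lipschitz constant of $Q$ are $O(\beta)$, and $\|DQ\|=O(\beta^2)$;*

(b) *$K_x\le C/H_w(x)$ and $T(H_w^{-1/2})\le CH_w^{-1/2}$.*

*Then $K$ is JLN-correctable and attains $w$.*

**Proof** By (a) and linearity, $|\mu_1|+\mu_2\le C\beta$. Thus $D(1/f)=O(\beta)$, and

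$$D(Q/f)(x)=\frac{DQ(x)}{f(x)}+Q(x)D(1/f)(x)+E_x\Big[\{Q(Y_1)-Q(x)\}\Big\{\frac1{f(Y_1)}-\frac1{f(x)}\Big\}\Big]=O(\beta^2).$$

Since $Df/Tf=Q/f+O(\beta^2)$, (A.1) gives $Jf-f=O(\beta^2)$. By (b), $N+TN\le CH_w^{-1/2}$. Lemma A.1 completes the proof. □

**Proof of Proposition 1** We have $W\le2\mu_2^{1/2}\le C\beta^{1/2}$ and

$$W(x)\le4E_x|Y_1-x|\le8\min(x,1-x)+4|\mu_1(x)|\le C\psi_\beta(x).$$

So (i) follows from Lemma A.3.

For (ii), iterating (A.2) gives

$$T^kDu=Du+O(k\beta^2\|u\|_{(s)}),\qquad T^ku=u+kDu+O(k^2\beta^2\|u\|_{(s)}).$$

Assumption A1 implies $\mu_1(0)\ge\beta/(2C_K)$. Put $\tau=k\beta$ with $k\ge1$, and take $u(t)=t$ and $u(t)=t^2$. For the latter, $Du(y)=\mu_2(y)+2y\mu_1(y)$. If $\tau$ is below a small constant, we obtain, for some $c_1>0$,

$$2c_1\tau\le E_0[Y_k]\le C\tau,\qquad E_0[Y_k^2]\le C\tau^2,\qquad E_0[\mu_2(Y_k)]\le C\beta\tau .$$

The Paley–Zygmund inequality gives $P_0(Y_k\ge c_1\tau)\ge c$. By Markov's inequality, for large $C'$ the event

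$$\{c_1\tau\le Y_k\le C'\tau,\ \ \mu_2(Y_k)\le C'\beta\tau\}$$

has positive probability. With $k=\lceil x/(c_1\beta)\rceil$, we find a point $y\in[x,Cx]$ at which $W(y)\le C\sqrt{\beta y}$. Lemma A.3 gives the lower bound. Comparing it with (3), for fixed $x$ and $\beta\to0$, shows that $w(x)\le C\sqrt x$.

It remains to check that the beta kernel attains $w(x)=\sqrt x$, for which $H_w=\sqrt{\beta\psi_\beta}$. By (5), condition (a) of Lemma A.4 holds with

$$Q=\beta\{(1-2x)f'+\psi f''/2\},$$

whose $C^2$ norm is $O(\beta)$. The first part of (b) is in (5). For the second part, Chebyshev's inequality gives $P_x\{\psi_\beta(Y_1)<\psi_\beta(x)/2\}\le C\beta/\psi_\beta(x)$. Hence

$$T(\psi_\beta^{-1/4})\le C\psi_\beta^{-1/4}+C\beta^{3/4}/\psi_\beta\le C\psi_\beta^{-1/4}.\qquad\square$$

**Proof of Proposition 2 (sufficiency)** We apply Lemma A.4 to Example 3.

*Condition (b).* If $\psi(x)\le\beta$, use $K_x\le1/\beta$. Otherwise use $K_x\le C\{1+1/h(x)\}$. In both cases $K_x\le C/H_w(x)$.

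When $Y'$ is drawn from the center, concavity of $\psi$ gives $\psi(Y_1)\ge(1-\beta)\psi(Y')\ge\psi(x)/4$, so $H_w(Y_1)\ge cH_w(x)$. The tail has a bounded density, and $\sqrt{\beta\psi}\le H_w\le\sqrt\beta$. Its contribution to $T(H_w^{-1/2})(x)$ is therefore at most $C\beta^{-1/4}\le CH_w^{-1/2}(x)$.

*Condition (a).* We first show that

$$\|(u''-\Omega_zu)^{(k)}\|\le Cz^{s-2-k}\|u\|_{(s)},\quad k=0,1,2.\tag{A.3}$$

The operator on the left annihilates polynomials of degree at most $m$. To evaluate it at $x_0$, we may thus replace $u$ by its Taylor remainder $r$ of degree $m$ at $x_0$. Then $r^{(k+2)}(x_0)=0$, and $|r^{(i)}(t)|\le Cz^{s-i}\|u\|_{(s)}$ for $|t-x_0|\le z$ and $i\le2$. Differentiating $\Omega_zr$ under the integral sign gives (A.3).

Let $u=B_\beta f$. Since $M_hu=u+h^2u''/6+O(\beta^2)$, (8) yields $Df=Q_1+Q_2+O(\beta^2)$, where

$$Q_1=u-f+\sum_jq_j(B_{z_j}u-u),\qquad Q_2=\frac p6\sum_jh_j^2\varphi_j\,(u''-\Omega_{z_j}u).$$

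By (6) and (9), the $C^2$ norm of $Q_1$ is $O(\beta)$. By (A.3) and $z_j\ge x_j$, the $k$th derivative of the $j$th term of $Q_2$ is at most

$$C\beta\alpha_jz_j^{s-2}x_j^{-k}=C\beta x_j^{2-k}/\alpha_j,\quad k=0,1,2 .$$

At most three terms contribute at any point, and each has $x_j\asymp\psi(x)$. Therefore

$$|Q_2|\le C\beta\psi,\qquad|Q_2'|\le C\beta,\qquad|Q_2''|\le C\beta/\alpha(\psi).$$

So $Q=Q_1+Q_2$ has norm and Lipschitz constant $O(\beta)$.

It remains to bound $DQ$. The smoothing $B_\beta$ contributes $O(\beta^2)$. The tail contributes at most $C\beta\sum_jq_jz_j=O(\beta^2)$. The center contributes at most

$$|M_hQ-Q|\le Ch^2\beta/\alpha(\psi)\le C\beta^2 .\qquad\square$$

**Proof of Proposition 2 (necessity)** We use the notation (7). Suppose that a JLN-correctable kernel attains $w$ and that $\sum_j\pi_j=\infty$.

*Step 1: reduction.* By Assumption A4, $\pi_{j+1}/\pi_j$ has a limit, and divergence forces this limit to be at least $1$. Replace $w$ by $\min(w,x^{1/s})$. This weakens (3), preserves the monotonicity conditions, and replaces $\pi_j$ by $\min(\pi_j,1)$. We may thus assume that

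$$\pi_j\le1,\qquad\pi_{j+1}/\pi_j\to1,\qquad\sum_j\pi_j=\infty .$$

Since $z_j=(x_j/\pi_j)^{2/s}$, it follows that

$$z_j\ge x_j^{1/2},\qquad c\,2^{(j-i)/s}\le z_i/z_j\le C\,2^{2(j-i)/3}\quad(0\le i\le j).\tag{A.4}$$

In particular $z_j\to0$, so $\alpha(y)/y\to\infty$ as $y\to0$.

Put $h_*(y)=\min\{y,\sqrt{\beta\alpha(y)}\}$. Lemma A.3 and (3) give $W(y)\ge ch_*(y)$ for $0<y\le1/2$. Hence

$$P_y\{|Y_1-y|\ge ch_*(y)\}\ge1/4,\quad0<y\le1/2.\tag{A.5}$$

*Step 2: a barrier.* The function $v(t)=t^{3/4}$ satisfies

$$v(t)-v(y)-v'(y)(t-y)\le-cy^{-5/4}\min\{(t-y)^2,y^2\},\quad t\ge0,\ y>0 .$$

By Lemma A.2 and (A.5), $Dv(y)\le y^{-5/4}\{C\beta y-ch_*^2(y)\}$. Now $h_*^2(y)/(\beta y)=\min\{y/\beta,\alpha(y)/y\}$. So there are constants $M\ge1$ and $x_*\le1/2$ such that $Dv\le-cy^{-5/4}h_*^2$ on $[M\beta,x_*]$. The function $\alpha(y)y^{-5/4}$ is decreasing. Consequently, for each fixed $X\le x_*$ and all sufficiently small $\beta$,

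$$Dv\le-c\beta\alpha(X)X^{-5/4}\quad\text{on }[M\beta,X],\tag{A.6}$$

where $c$ does not depend on $X$.

*Step 3: truncated second moments.* We shall choose an integer $k\ge1$, and then a number $R\ge3$. Until they are chosen, $c$ and $C$ do not depend on $k$, $R$ or $j$. Put

$$\ell_j=Rz_j,\qquad A_j(y)=E_y[\min\{(Y_1-y)^2,\ell_j^2\}],\qquad G_j=\sup_{0\le y\le x_j}A_j(y).$$

We have $G_j\le C\beta$ for all $j$. For fixed $j\ge1$ and small $\beta$, (A.5) at $y=x_j$ gives

$$G_j\ge c\beta\alpha_j.\tag{A.7}$$

For $0<\ell\le1$, the function $u_\ell(t)=\ell^2t^2/(\ell^2+t^2)$ satisfies $\|u_\ell\|_{(s)}\le C\ell^{2-s}$, $|u_\ell'(y)|\le2y$, and

$$u_\ell(t)-u_\ell(y)-u_\ell'(y)(t-y)=(t-y)^2\,\frac{1-y(2t+y)/\ell^2}{(1+t^2/\ell^2)(1+y^2/\ell^2)^2}.$$

For $t,y\in\mathcal S$, this expression is at most $\min\{(t-y)^2,\ell^2\}$. If $y\le\ell^2/6$, it is at least $\min\{(t-y)^2,\ell^2\}/48$.

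Choose $j_0>k$ such that $\ell_{j_0}\le1$ and $x_{j_0-k}\le x_*$. By (A.4), $x_j\le\ell_j^2/6$. Hence, for $j\ge j_0$,

$$Du_{\ell_j}(y)\le A_j(y)+C\beta y\quad(y\in\mathcal S),\qquad A_j(y)\le48Du_{\ell_j}(y)+C\beta y\quad(y\le x_j).\tag{A.8}$$

*Step 4: a maximum principle.* Fix $j\ge j_0$ and $X=x_{j-k}$. Define $F=Du_{\ell_j}-\Lambda v$, where

$$\Lambda=C_1\Big\{\beta+\sum_{0\le i<j-k}G_ix_i^{-3/4}+\frac{\beta\ell_j^{2-s}X^{5/4}}{\alpha_j}\Big\}$$

and $C_1$ is a large constant, independent of $k$, $R$ and $j$.

Any $y>X$ lies in $(x_{i+1},x_i]$ for some $i<j-k$, and then $A_j(y)\le A_i(y)\le G_i$. So (A.8) gives $F\le0$ on $(X,1]$. On $[M\beta,X]$, (A.2), (A.6) and $\alpha(X)\ge\alpha_j$ give

$$DF\ge(cC_1-C)\beta^2\ell_j^{2-s}\ge\beta^2 .$$

Suppose that $S=\sup F>0$, and take $y$ with $F(y)>S-\min(S,\beta^2)$. Then $F(y)>0$ and $DF(y)<\beta^2$, so $y<M\beta$. At this point $E_y[Y_1]\le C\beta$. Hence $Dv(y)\le C\beta^{3/4}$, and since $\Lambda=O(\beta)$ for fixed $j,k,R$, we have $-DF(y)\le o(\beta)$. Also $P_y(Y_1>M'\beta)\le1/2$ for a suitable constant $M'$. By Assumption A1,

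$$S\le TF(y)+o(\beta)\le\frac S2+\frac{C_K}\beta\int_0^{M'\beta}F^+(t)dt+o(\beta).$$

By (A.8), we conclude that

$$S\le C\bar A_j+o(\beta),\qquad\text{where }\bar A_j=\frac1\beta\int_0^{M'\beta}A_j(t)dt .$$

This bound is trivial if $S\le0$.

On $[0,x_j]$ we have $Du_{\ell_j}\le S+\Lambda x_j^{3/4}$. Using the second part of (A.8) and $z_j^{2-s}=\alpha_j^2/x_j^2$, we obtain

$$G_j\le C\Big\{\bar A_j+\beta x_j^{3/4}+\sum_{0\le i<j-k}2^{-3(j-i)/4}G_i+2^{5k/4}R^{2-s}\beta\alpha_j\Big\}+o(\beta).\tag{A.9}$$

*Step 5: summation over scales.* Given $k$, choose $R$ so large that, by (A.7), the last term in the braces contributes at most $G_j/2$. That term can then be deleted, at the cost of doubling $C$.

By (A.4), $\sum_j\min(t^2,\ell_j^2)/z_j\le CR|t|$ for all $t$. Consequently,

$$\sum_j\frac{\bar A_j}{z_j}\le CR\sup_{t\le M'\beta}E_t|Y_1-t|\le CR\beta .$$

Again by (A.4),

$$\sum_j\frac{x_j^{3/4}}{z_j}\le C,\qquad\sum_{j>i+k}2^{-3(j-i)/4}\frac{z_i}{z_j}\le C2^{-k/12}.$$

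Fix $j_1\ge j_0$ and let $\Sigma=\sum_{j=0}^{j_1}G_j/z_j$. Divide (A.9) by $z_j$ and sum over $j_0\le j\le j_1$. For $j<j_0$ use $G_j\le C\beta$. This gives

$$\Sigma\le C_2\beta+C2^{-k/12}\Sigma+o(\beta),$$

where $C_2$ depends on $R$ and $j_0$ but not on $j_1$. Now fix $k$ with $C2^{-k/12}\le1/2$, which also fixes $R$ and $j_0$. Letting $\beta\to0$ and using (A.7), we find

$$c\sum_{j=j_0}^{j_1}\pi_j\le2C_2\quad\text{for every }j_1 .$$

This contradicts $\sum_j\pi_j=\infty$. □

**Proof of Proposition 3 (necessity)** Write $D_\beta$ to show the dependence on $\beta$. The bias of $\widetilde f_{\beta,SS_a}$ is $(D_\beta f-aD_{\beta/a}f)/(1-a)$. By linearity and telescoping, there is a $\beta_0\in(0,1/2]$ such that

$$\Big\|\frac{D_\beta u}\beta-\frac{D_{\beta'}u}{\beta'}\Big\|\le C\beta'\|u\|_{(s)}\quad\text{whenever }\beta'=\beta a^{-i}\le\beta_0,\ \ i=0,1,\ldots.\tag{A.10}$$

Taking $\beta'\in(a\beta_0,\beta_0]$ shows that $|\mu_1|\le C\beta$ for all $\beta\le\beta_0$.

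Fix $x\in(0,\beta_0]$, and let $\ell=x^{1/(s-1)}$ and $u(t)=u_\ell(t-x)$, with $u_\ell$ as in Step 3 above. For $\beta\le x$, take $\beta'\in(ax,x]$ in (A.10). Since $0\le u(t)\le\ell|t-x|$, we have $D_{\beta'}u(x)\le\ell(2x+C\beta')$. Therefore

$$E_x[\min\{(Y_1-x)^2,\ell^2\}]\le2D_\beta u(x)\le C\beta(\ell+x\ell^{2-s})=2C\beta\ell .$$

For small $\beta$, Markov's inequality shows that $K(\cdot;x,\beta)$ gives mass at least $(1+a)/2$ to an interval of length $C\sqrt{\beta\ell}$. The signed kernel $\{K(\cdot;x,\beta)-aK(\cdot;x,\beta/a)\}/(1-a)$ has integral at least $1/2$ over that interval. By the Cauchy–Schwarz inequality,

$$nV[\widetilde f_{\beta,SS_a}(x)]\ge c(\beta\ell)^{-1/2}-C .$$

Comparing this with (3) and letting $\beta\to0$ gives $w(x)\le C\ell^{1/2}$. □

**Proof of Proposition 3 (sufficiency)** It suffices to treat $w(x)=x^{1/(2s-2)}$ and $x\le1/2$, using Example 4. We always have $K_x\le1/\beta$. If $x>2\beta$, then

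$$K_x\le C(1/h+q/z)\le C/\min(x,\sqrt{\beta\ell}).$$

Hence $K_x\le C/H_w(x)$. The same bound holds for the kernel with parameter $\beta/a$, because $H_w$ increases with $\beta$. This proves (3).

For the bias, put

$$\phi_u(r)=\frac1r\Big\{\frac1r\int_0^ru(t)dt-u(x)\Big\}.$$

For $r\ge\ell$ with $r>0$, we have $x/r\le r$. Hence $|\phi_u(r)|\le\|u'\|$ and $\phi_u(r)=u'(x)/2+O(r\|u\|_{(s)})$. When $x=0$, set $\phi_u(0)=u'(0)/2$. It follows that $\phi_u(z)=\phi_u(\ell)+O(\beta\|u\|_{(s)})$. By (11),

$$T_0u(x)=u(x)+\beta\phi_u(z)+\frac{\theta\beta\ell}2u''(x)+\Phi(u-\Pi u).$$

Take $u=B_\beta f$. Subtracting a Taylor polynomial shows that $|(u-\Pi u)^{(k)}|\le Cz^{s-k}$ on $[0,z]$ for $k\le4$. Now use (10). If $x>2\beta$, then $|\Phi(u-\Pi u)|\le C\beta^2\ell^{s-1}/x=C\beta^2$. If $x\le2\beta$, then $|\Phi(u-\Pi u)|\le C\beta z^{s-1}\le C\beta^2$. Together with (6), this gives

$$Tf(x)=f(x)+\beta\Big\{\Big(\frac12-x\Big)f'(x)+\phi_f(\ell)+\frac{\theta\ell}2f''(x)\Big\}+O(\beta^2).$$

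The expression in braces does not depend on $\beta$, so it cancels in (2). Thus $K$ is SS-correctable. □
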